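# Simultaneous Confidence Bands for Autocorrelations under Arbitrary Innovation Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for the autocorrelations of a linear process usually rest on moment conditions, a normal approximation and a bandwidth. We show that all three can be dropped. Subtract each circular shift of the second half of the sample from the first half, and take an envelope of the correlograms of these differences. For moving averages of unknown order, we bound the undercoverage of this band in finite samples, uniformly over *all* distributions of the iid innovations. If the Bartlett variances stay away from zero, the bound vanishes for orders $o(\sqrt T)$, and this range is sharp for the band. The band is also asymptotically valid for ARMA processes under a logarithmic moment, and for a class of filters that includes long memory. Under finite variance it coincides to first order with the classical sup-t band. Under Pareto tails of index $\beta<2$ it shrinks automatically at the faster rate $(\log T/T)^{1/\beta}$.

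*Keywords:* Bartlett's formula, correlogram, heavy tails, quadratic forms, uniform inference.

## 1 Introduction

A correlogram is hard to read without a measure of its sampling error. Hassler, Pohle and Zahn (2025) argue that this measure should be a band covering the first $H$ autocorrelations jointly. For linear processes they recommend the classical sup-t band
$$
\prod_{h=1}^H\Big[\widehat\rho(h)\pm q_{1-\alpha}(\widehat{\mathbf B})\sqrt{\widehat b_{hh}/T}\Big].\tag{1}
$$
Here $\widehat\rho$ is the sample autocorrelation function and $\widehat{\mathbf B}$ is the kernel estimator of Bartlett's matrix $\mathbf B$ due to Mélard and Roy (1987). The number $q_{1-\alpha}(\mathbf B)$ is the $1-\alpha$ quantile of $\max_h|V_h|/\sqrt{b_{hh}}$ for $V\sim\mathcal N(0,\mathbf B)$.

Even for independent and identically distributed (iid) innovations, three problems remain. First, the normal limit fails under heavy tails. The rate and the limit law then depend on the tail index (Davis and Resnick, 1986), and this theory in turn requires regularly varying tails. Second, the normal approximation is not uniform, even over bounded innovations. For iid Bernoulli data with mean $1/\sqrt T$, the limit of $\sqrt T\widehat\rho(1)$ is centred Poisson. Third, a bandwidth has to be chosen.

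No informative confidence interval for a mean is valid over all distributions (Bahadur and Savage, 1956), and one might expect the same for a ratio of second moments. This paper shows that autocorrelations of linear processes are different. We form the $T/2$ differences between the first half of the sample and the circular shifts of the second half, and compute their correlograms. At each lag, the rank of the true autocorrelation among these correlograms is approximately uniform, whatever the innovation distribution. An envelope of the correlograms is therefore a confidence band, which we call the *shift band*.

The main result, Proposition 1, bounds the undercoverage for moving averages by a quantity that does not depend on the innovation distribution at all. No moments, symmetry, tail regularity or invertibility are assumed. Proposition 3 covers infinite filters. Proposition 4 shows that this generality costs nothing to first order under finite variance, and that the band is narrower under heavy tails.

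Earlier simultaneous bands include those of Politis, Romano and Wolf (2004), Xiao and Wu (2014), and Zhang, Paparoditis and Politis (2021). These allow nonlinear processes, and the latter two allow many lags, but they need moment conditions and tuning parameters. The frequency domain bootstrap of Dahlhaus and Janas (1996) and the self-normalization of Shao (2010) rely on Gaussian limits. For heavy tails, McElroy and Jach (2012) use subsampling with a tail index above two, and Cavaliere, Georgiev and Taylor (2016) use autoregressive sieves with innovations in a stable domain of attraction. Permutation tests are distribution-free under the iid null (see Romano and Tirlea, 2022), but this does not carry over to nonzero autocorrelations. We know of no earlier model-free confidence interval, even for one autocorrelation, that is asymptotically exact uniformly over all continuous innovation distributions.

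Several ingredients have precedents. Circular shifts are used to test independence by Lotwick and Silverman (1982), and Subba Rao (2018) obtains replicates of spectral statistics by shifting frequencies. Calibrated quantile envelopes appear in Montiel Olea and Plagborg-Møller (2019), and taking the worst case over a preliminary confidence set follows Berger and Boos (1994). Conditioning on large innovations is familiar from LePage and Podgórski (1996). Splitting a distribution into a centre and a tail is the device of Kolmogorov (1956). Bhattacharya, Mukherjee and Mukherjee (2021) approximate parts of Bernoulli quadratic forms by sums over independent edges. Lemma 1 below gives a conditional approximation of this kind for arbitrary distributions.

Section 2 defines the band, and Section 3 states the approximation behind it. Section 4 treats coverage and width, and Section 5 concludes. All proofs are in the Appendix.

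## 2 Shift Bands for Autocorrelations

The sample size is $T=2n$; if it is odd, drop one observation. Throughout, $1\le H\le T/8$ and $0<\alpha<1$. We write $[t]$ for the representative of $t$ modulo $n$ in $\{1,\dots,n\}$, $x\wedge y$ for the minimum, and $\|\cdot\|$ for the maximum norm. A rectangle is any product of intervals. Constants $C$ may change from line to line and are absolute unless stated otherwise.

**Assumption 1 (Linear process).** The observations are $y_t=\mu+\sum_{j\in\mathbb Z}\psi_j\varepsilon_{t-j}$, $t=1,\dots,T$. The $\varepsilon_t$ are iid, the series converges almost surely, and $\sum_j\psi_j^2=1$.

The target is $\boldsymbol\rho=(\rho(1),\dots,\rho(H))'$ with $\rho(h)=\sum_j\psi_j\psi_{j+h}$. This is the autocorrelation function when the variance is finite, and its standard replacement otherwise. Bartlett's matrix has entries
$$
b_{gh}=\sum_{k\ge1}\{\rho(k+g)+\rho(k-g)-2\rho(g)\rho(k)\}\{\rho(k+h)+\rho(k-h)-2\rho(h)\rho(k)\}.
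$$
It is positive definite whenever $\sum_k\rho(k)^2<\infty$. Indeed, the braces are the Fourier coefficients of the functions $2(\cos hx-\rho(h))|\sum_j\psi_je^{ijx}|^2$, which are even, integrate to zero, and are linearly independent.

**Algorithm 1.** Input: $y_1,\dots,y_T$, $H$ and $\alpha$.

1. For $L=1,\dots,n$ put
$$
D_{L,t}=y_{[t]}-y_{n+[t+L]},\qquad \Gamma_L(h)=\sum_{t=1}^nD_{L,t}D_{L,t+h},\qquad G_L(h,r)=\Gamma_L(h)-r\,\Gamma_L(0).
$$
2. For $0<\zeta<1/2$ put
$$
p_h(r)=\min_\pm\tfrac1n\#\{L:\pm G_L(h,r)\ge0\},\qquad CB(\zeta)=\prod_{h=1}^H\{r\in[-1,1]:p_h(r)\ge\zeta\}.
$$
3. For a rectangle $\mathcal R=\prod_h\mathcal R_h$ define the depths
$$
d_L(\mathcal R)=\min_{h,\pm}\tfrac1n\#\{L':\pm(G_{L'}(h,r)-G_L(h,r))>0\text{ for all }r\in\mathcal R_h\}.
$$
Let $\zeta(\mathcal R)$ be the maximum of $\alpha/(2H)$ and the $\lceil\alpha n\rceil$-th smallest depth.

Output: the Bonferroni band $CB^{bf}=CB(\alpha/(2H))$ and the shift band $CB^{shift}=CB(\zeta(CB^{bf}))$.

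To interpret this, suppose that all $\Gamma_L(0)>0$ and let $\rho_L^*(h)=\Gamma_L(h)/\Gamma_L(0)$. The $h$-th side of $CB(\zeta)$ runs from the $\lceil\zeta n\rceil$-th smallest to the $\lceil\zeta n\rceil$-th largest of the $\rho^*_L(h)$. Step 3 plays the part of the sup-t critical value. Since $G_L$ is affine in $r$, only the endpoints of $\mathcal R_h$ need checking. All $\Gamma_L(h)$ follow from the circular autocovariances and cross-covariances of the two halves, and hence from fast Fourier transforms.

There is also a joint test of any hypothesis $\boldsymbol\rho=\mathbf r$, which rejects if $\mathbf r\notin CB(\zeta(\{\mathbf r\}))$. Let
$$
\mathcal A=\{\boldsymbol\rho\in CB(\zeta(\{\boldsymbol\rho\}))\},\qquad \mathcal A_{h,\zeta}=\{p_h(\rho(h))\ge\zeta\}.
$$
These are the events that the test accepts the true value and that the pointwise interval covers. Depths can only decrease when $\mathcal R$ grows, and $\boldsymbol\rho\in CB^{bf}$ on $\mathcal A$. Hence
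$$
\mathcal A\subset\{\boldsymbol\rho\in CB^{shift}\}\subset\{\boldsymbol\rho\in CB^{bf}\}.\tag{2}
$$

## 3 Quadratic Forms under Arbitrary Distributions

Fix a truncation point $m$, which is used only in the analysis, and let $M=2m+H$. Define
$$
\gamma_m(k)=\sum_{|j|,|j+k|\le m}\psi_j\psi_{j+k},\qquad \rho_m(h)=\frac{\gamma_m(h)}{\gamma_m(0)},
$$
and define vectors $a_1,\dots,a_M\in\mathbb R^H$ by
$$
a_k(h)=\gamma_m(k+h)+\gamma_m(k-h)-2\rho_m(h)\gamma_m(k).\tag{3}
$$
Put $\xi_t=\varepsilon_{[t]}$, $\xi'_t=\varepsilon_{n+[t]}$, $\eta_t=\xi_t-\xi'_{t+L}$ and $S_k=\sum_{t=1}^n\eta_t\eta_{t+k}$.

Apart from truncation and end effects, $D_{L,t}$ equals $\widetilde D_t=\sum_{|j|\le m}\psi_j\eta_{t-j}$. The lag sums of $\widetilde D$ are $\widetilde\Gamma_L(h)=\sum_{k\in\mathbb Z}\gamma_m(k-h)S_k$. Since $S_{-k}=S_k$,
$$
\widetilde\Gamma_L(h)-\rho_m(h)\widetilde\Gamma_L(0)=\sum_{k=1}^Ma_k(h)S_k=Q_0(h)-Q_L(h),\tag{4}
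$$
where
$$
Q_0=\sum_{k=1}^Ma_k\sum_{t=1}^n(\xi_t\xi_{t+k}+\xi'_t\xi'_{t+k}),\qquad
Q_L=\sum_{k=1}^Ma_k\sum_{t=1}^n(\xi_t\xi'_{t+L+k}+\xi_t\xi'_{t+L-k}).\tag{5}
$$
We define the remainder $R_L$ by
$$
G_L(h,\rho(h))=Q_0(h)-Q_L(h)+R_L(h).\tag{6}
$$

Coverage thus depends on the position of $Q_0$ among $Q_1,\dots,Q_n$. None of these forms contains a squared innovation, and in each of them every innovation has exactly two partners with weight $a_k$. The next lemma shows that $Q_0$ behaves like a random draw from $Q_1,\dots,Q_n$. It makes no use of a limit law, which need not exist.

Write
$$
\bar a_h=\Big(\sum_ka_k(h)^2\Big)^{1/2},\qquad \sigma_v^2=E\big[(\varepsilon_1-\operatorname{med}\varepsilon_1)^2\wedge v^2\big],\qquad \omega_0=H^4(M/T)^{1/80}.
$$

**Lemma 1.** *There is an absolute $c_0>0$ with the following property. Let $1\le M\le c_0T$, and let $a_1,\dots,a_M$ in (5) be arbitrary with all $\bar a_h>0$. Let the $\varepsilon_t$ be iid with no atom of mass above $1-T^{-1/4}$. Then, on an enlarged probability space, there are a random vector $Z$, a $\sigma$-field $\mathcal F$, and an $\mathcal F$-measurable distribution $\nu$ on $\mathbb R^H$ with continuous marginals $\nu_h$, such that for $X_L=Q_L-Z$ and every $\mathcal F$-measurable rectangle $\mathcal R$:*

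*(i) $E\,|P(X_0\in\mathcal R\mid\mathcal F)-\nu(\mathcal R)|\le C\omega_0$;*

*(ii) $E\big(\frac1n\sum_{L=1}^n1\{X_L\in\mathcal R\}-\nu(\mathcal R)\big)^2\le C\omega_0$;*

*(iii) $\sup_x\nu_h([x,x+\delta])\le C\,\dfrac{\delta/\bar a_h+v^2}{\sqrt T\,\sigma_v^2}$ for all $h$ and all $\delta,v>0$.*

The $\sigma$-field $\mathcal F$ records the largest innovations, which enter every $Q_L$. The vector $Z$ cancels in (6), so the innovations never have to be centred.

## 4 Coverage and Width

### 4.1 Moving Averages

**Proposition 1.** *Let Assumption 1 hold with $\psi_j=0$ unless $0\le j\le m$. Put*
$$
b=\min\{1,b_{11},\dots,b_{HH}\},\qquad \omega=\frac{(m+1)^2}{Tb}.
$$
*There are absolute constants $C,c>0$ such that the following hold for all $T,H,\alpha,h$ and $\zeta$.*

*(i) For every innovation distribution,*
$$
P(\boldsymbol\rho\in CB^{shift})\ \ge\ P(\mathcal A)\ \ge\ 1-\alpha-CH^2\omega^c .
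$$

*(ii) For every continuous innovation distribution,*
$$
|P(\mathcal A)-(1-\alpha)|+|P(\mathcal A_{h,\zeta})-(1-2\zeta)|\le CH^2\omega^c .
$$

*(iii) For all coefficients, $b\ge(m+1)^{-3}$, so that $\omega\le(m+1)^5/T$.*

The proof gives $c=1/480$, which has not been optimized. The order, the coefficients and the distribution are unknown and may change with $T$. Combining Proposition 1 with Proposition 4(ii) for Gaussian white noise gives the exact asymptotic confidence level.

**Corollary 1.** *If $H$ is fixed and $m=o(T^{1/5})$, then*
$$
\lim_{T\to\infty}\ \inf\ P(\boldsymbol\rho\in CB^{shift})=1-\alpha,
$$
*where the infimum is over all moving averages of order at most $m$ and all innovation distributions.*

If $b$ stays away from zero, Proposition 1 allows $m=o(\sqrt T)$. The band can fail completely at any larger order of magnitude.

**Proposition 2.** *Let $H=1$, $5\le m\le T/8$ and $m/\sqrt T\to\infty$. For $y_t=(\varepsilon_t+\varepsilon_{t-1}+\varepsilon_{t-m+1}-\varepsilon_{t-m})/2$ we have $b=1$, and there is a sequence of innovation distributions along which $P(\boldsymbol\rho\in CB^{bf})\to0$.*

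### 4.2 Infinite Filters

We now keep the process and $H$ fixed.

**Assumption 2 (Filter decay).** The innovations are not constant, and one of the following holds.

(a) For some $\tau\in(0,2]$, $E|\varepsilon_1|^\tau<\infty$ and $\sum_j|j|^{1-\tau/4}|\psi_j|^\tau<\infty$. If $\tau>1$, then $E\varepsilon_1=0$.

(b) $E\log^+|\varepsilon_1|<\infty$ and $\psi_j=O(\lambda^{|j|})$ for some $0<\lambda<1$.

For $\tau=2$, part (a) is the summability condition of Hannan and Heyde (1972), which admits fractional integration of order $d<1/4$. Part (b) covers ARMA filters without autoregressive unit roots, causal or not and invertible or not.

**Proposition 3.** *Under Assumptions 1 and 2, $P(\mathcal A)\to1-\alpha$ and $P(\mathcal A_{h,\zeta})\to1-2\zeta$. In particular, $\liminf_TP(\boldsymbol\rho\in CB^{shift})\ge1-\alpha$.*

### 4.3 Width

**Proposition 4.** *(i) In the setting of Proposition 1(ii), let $x>0$. The $h$-th side of $CB(\zeta)$ lies in $[\rho(h)\pm x\sqrt{b_{hh}/T}]$ with probability at least $1-C(x^{-2}+\omega^{1/4})/\zeta$.*

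*(ii) Under Assumptions 1 and 2(a) with $\tau=2$, the endpoints of $CB^{shift}$ are*
$$
\widehat\rho(h)\pm q_{1-\alpha}(\mathbf B)\sqrt{b_{hh}/T}+o_p(T^{-1/2}),
$$
*and its coverage tends to $1-\alpha$.*

*(iii) Under Assumptions 1 and 2(b), suppose that $x^\beta P(|\varepsilon_1|>x)$ has a finite positive limit as $x\to\infty$, for some $\beta\in(0,2)$. Then $CB^{shift}$ lies within $O_p((\log T/T)^{1/\beta})$ of $\boldsymbol\rho$.*

Part (ii) recovers the band (1) with the true Bartlett matrix. The rate in (iii) is the Davis–Resnick rate of the sample autocorrelations under symmetric Pareto innovations. The band attains it without symmetry and without an estimate of $\beta$.

## 5 Conclusion

For linear processes with iid innovations, simultaneous inference on autocorrelations needs neither an estimate of Bartlett's matrix nor knowledge of the tails. One band, free of tuning parameters, covers the Gaussian, Poisson and stable regimes, as well as distributions for which no limit law is available.

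The results do not extend to conditionally heteroskedastic innovations, so the shift band does not replace the robust bands of Hassler, Pohle and Zahn (2025). Under infinite variance, exactness is proved for the pointwise intervals and the joint test, while the band itself may be conservative. The exponent in Proposition 1 is too small to say anything about realistic sample sizes, and performance there remains to be studied.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

We use the concentration inequality of Esseen (1968). If $Y_i$ are independent real variables, $Y_i'$ are independent copies, and $0<s\le\delta$, then
$$
\sup_xP\Big(x\le\sum_iY_i\le x+\delta\Big)\le C\,\frac\delta s\Big(\sum_iE\big[1\wedge(Y_i-Y_i')^2/s^2\big]\Big)^{-1/2}.\tag{A.1}
$$

**Notation.** Regard $1,\dots,T$ as vertices, and each product in (5) as an edge of type $k$. For small $c_0$ this gives simple graphs $\mathcal G_0,\dots,\mathcal G_n$. Each has $T$ edges of every type, two at each vertex.

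If $L,L'\ge1$ have circular distance above $2M$, then $\mathcal G_L$ and $\mathcal G_{L'}$ share no edge. Below, $\mathcal G$ is either $\mathcal G_0$ or the union of such a pair. For a union we study $(Q_L,Q_{L'})\in\mathbb R^{2H}$, and pad the vector attached to each edge with zeros.

Adding a constant to all innovations changes every $Q_L$ by the same vector, which can be absorbed in $Z$. We therefore take the median to be zero. Put
$$
K=(T/M)^{1/10},\qquad\theta=K^{-3},\qquad\kappa=KM/T=K^{-9},\qquad\pi=K^4/T\le T^{-3/5}.
$$
Both $K$ and $T$ are large if $c_0$ is small.

**Step 1: Large innovations and the choice of scale.** Cutting at a quantile $u$ of $|\varepsilon_1|$, write the innovation distribution as $(1-\pi)P_0+\pi P_1$, with $P_0$ carried by $\{|x|\le u\}$ and $P_1$ by $\{|x|\ge u\}$.

Let $z_1,\dots,z_T$ be iid from $P_0$. Independently, let $\mathcal S$ contain each vertex independently with probability $\pi$. We may assume that $\varepsilon_t=z_t$ for $t\notin\mathcal S$, and that the other $\varepsilon_t$ are independent draws from $P_1$. Let $\mathcal F$ be generated by $\mathcal S$ and $(\varepsilon_t,z_t)_{t\in\mathcal S}$.

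We write $z,z'$ for generic independent draws from $P_0$. Both closed half-lines at zero have $P_0$-mass at least $1/3$, so
$$
P(|x-z|\ge|x|)\ge1/3\quad\text{for all }x.\tag{A.2}
$$

Let $V_h(x,s)=\sum_kE[1\wedge(a_k(h)xz/s)^2]$. The function
$$
s\mapsto\max\{V_h(u,s)/\theta,\ T\,EV_h(z',s)/K\}
$$
is continuous and tends to zero as $s\to\infty$. Its limit at zero is at least $TP(z\ne0)^2/K\ge T(T^{-1/4}-\pi)^2/K>1$. So it equals one at some $s_h>0$.

The lemma is invariant under rescaling coordinates, so we may take every $s_h=1$. With $V_h(x)=V_h(x,1)$ we then have, for each $h$,
$$
V_h(u)\le\theta,\qquad T\,EV_h(z')\le K,\qquad\text{with equality in at least one.}\tag{A.3}
$$

**Step 2: Decomposing an edge.** Split $a_kxx'=w_k(x,x')+J_k(x,x')$, where
$$
J_k(x,x')=a_kxx'\,1\{\|a_kxx'\|>1\}.
$$
Put $g_k(x)=Ew_k(x,z)$, $\bar g_k=Eg_k(z)$, and
$$
U_k(x,x')=w_k(x,x')-g_k(x)-g_k(x')+\bar g_k,\qquad\chi_k=U_k+J_k .
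$$
For an edge $e$ of type $k$, let $U_e,J_e,\chi_e$ be these functions evaluated at the $z_t$ of its endpoints. Define
$$
Z=\sum_k\Big(2\sum_{t=1}^Tg_k(z_t)-T\bar g_k\Big).
$$
Every vertex has two edges of each type. Hence $Q_L$, evaluated at $(z_t)$ in place of $(\varepsilon_t)$, equals $Z+\sum_{e\in\mathcal G_L}\chi_e$ for all $L=0,\dots,n$.

Let $|x|,|x'|\le u$. Clearly $EU_k(x,z)=0$ and $\|U_k\|\le4$. By (A.3), $\|g_k(x)\|\le\sqrt\theta$, so $\|U_k(x,x')\|\le3\sqrt\theta$ whenever $J_k(x,x')\neq0$. Also $U_k(x,z)$ is the centred version of $w_k(x,z)-g_k(z)$, and $U_k(z,z')$ is an orthogonal projection of $w_k(z,z')$. So (A.3) gives, in each coordinate $h$,
$$
\begin{aligned}
&\sum_kEU_k(x,z)_h^2\le4\theta,&&\sum_kEU_k(z,z')_h^2\le K/T,\\
&\sum_kP(J_k(x,z)\ne0)\le H\theta,&&\sum_kP(J_k(z,z')\ne0)\le HK/T.
\end{aligned}\tag{A.4}
$$
The $U_e$ of distinct edges are uncorrelated, because one edge has an endpoint that the other lacks.

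**Step 3: Local moment bounds.** Cut the circle $\{1,\dots,n\}$ into arcs with lengths between $M$ and $2M$. A *cell* consists of the edges of one $\mathcal G_L$ whose index $t$ in (5) lies in one arc. The graph $\mathcal G$ has at most $T/M$ cells. Each has at most $4M$ edges of every type and shares vertices with at most $C$ other cells. To *detach* a cell means to give each of its edges two new endpoints carrying fresh independent copies of $z$.

Detach any set of cells, and then take a collection of at most $C$ cells. Let $N$ count its edges with $J_e\ne0$. Let $U$ be the sum of $U_e$ over any fixed subcollection. We claim that
$$
E\|U\|^3\le CH\kappa,\qquad EN(N-1)\le CH^2\kappa\theta,\qquad E\big[N(\|U\|+\|U\|^2)\big]\le CH^2\kappa\sqrt\theta .\tag{A.5}
$$

For the first bound, (A.4) gives $EU_h^2\le C\kappa$. In the expansion of $EU_h^4$, a product vanishes in expectation if some vertex occurs only once. The remaining edge patterns are $(e,e,e',e')$ with $e=e'$ allowed, a triangle with one edge doubled, and a four-cycle.

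By $2|xy|\le x^2+y^2$, the last two patterns are bounded by terms $U_{e,h}^2U_{e',h}^2$. Here $e,e'$ are adjacent edges of the triangle or opposite edges of the cycle. The graph is simple, so each pair arises at most $C$ times. Separating equal, adjacent and disjoint pairs, and conditioning on the endpoints of $e$ in the adjacent case,
$$
EU_h^4\le C\sum_{e,e'}EU_{e,h}^2U_{e',h}^2\le C(\kappa+\kappa\theta+\kappa^2).
$$
Now use $|x|^3\le x^2+x^4$ and sum over coordinates.

For the second bound, (A.4) shows that adjacent pairs contribute at most $CH^2\kappa\theta$ and disjoint pairs at most $CH^2\kappa^2$. Recall that $\kappa\le\theta$.

For the third, condition on the endpoints of an edge $e$ with $J_e\neq0$. Split $U_h$ into $U_{e,h}$, the two sums over the other edges at each endpoint, and the rest. By Step 2, their conditional second moments are at most $9\theta$, $C\theta$, $C\theta$ and $C\kappa$. Thus $E[N\|U\|^2]\le CH\theta\,EN$. Since $EN\le CH\kappa$, the Cauchy–Schwarz inequality completes the proof of (A.5).

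**Step 4: Making the edges independent.** Let $\Lambda\le1$. Let $f$ take values in $[0,1]$ and satisfy
$$
|D^jf(w)[x_1,\dots,x_j]|\le\Lambda^j\|x_1\|\cdots\|x_j\|,\qquad j=1,2,3.
$$
Let $X=\sum_{e\in\mathcal G}\chi_e$, and let $X^\circ$ be the same sum with all cells detached. We show that
$$
|Ef(X)-Ef(X^\circ)|\le CK(H\Lambda^3+H^2\sqrt\theta).\tag{A.6}
$$

Detach the cells one at a time. Write the sum over the current cell as $U+J$. Write $U_1+J_1$ for the sum over its neighbouring cells in $\mathcal G$, and $U_2+J_2$ for the sum over their remaining neighbours. Let $W''$ be the sum over all other cells, and put
$$
W'=W''+U_2+J_2,\qquad W=W'+U_1+J_1 .
$$
Then $W'$ is independent of the current cell, and $W''$ is independent of $(U,U_1)$. Let $N$ count the edges with $J_e\neq0$ in the three groups.

Considering the cases $N=0$, $N=1$ and $N\ge2$ shows that
$$
\Big|f(W+U+J)-f(W+U)-\sum_e\{f(W'+J_e)-f(W')\}\Big|\le2N(N-1)+2N(\|U\|+\|U_1\|),
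$$
where $e$ runs over the current cell.

Next, $f(W+U)-f(W)$ equals
$$
Df(W')[U]+D^2f(W'')[U_1,U]+\tfrac12D^2f(W'')[U,U]
$$
plus an error. If $N=0$, Taylor's formula bounds the error by $C\Lambda^3(\|U\|+\|U_1\|+\|U_2\|)^3$. If $N\ge1$, the error is at most $C(\|U\|+\|U\|^2+\|U_1\|^2)$. The first two displayed terms have mean zero, by independence and because distinct edges are uncorrelated. Therefore, by (A.5),
$$
Ef(W+U+J)=Ef(W)+\sum_eE\Big\{f(W'+J_e)-f(W')+\tfrac12D^2f(W'')[U_e,U_e]\Big\}
$$
up to an error of at most $C\kappa(H\Lambda^3+H^2\sqrt\theta)$.

The same expansion holds after the current cell is detached, with the same $W,W',W''$. Its right side depends on that cell only through the distributions of single edges, so it does not change. Summing over at most $T/M=K/\kappa$ cells proves (A.6).

**Step 5: The approximating distribution.** Given $\mathcal F$, let $\nu^\circ$ be the distribution of
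$$
\sum_{k=1}^M\sum_{i=1}^T\chi_k(z_{ki},z'_{ki})+\sum_{t\in\mathcal S}(\varepsilon_t-z_t)\sum_{k=1}^Ma_k(z''_{tk}+z'''_{tk}),\tag{A.7}
$$
where all doubly indexed variables are fresh independent draws from $P_0$.

The function $\chi_k(x,x')$ differs from $a_kxx'$ only by functions of one argument. Hence
$$
\chi_k(x_1,x_3)-\chi_k(x_2,x_3)-\chi_k(x_1,x_4)+\chi_k(x_2,x_4)=a_k(x_1-x_2)(x_3-x_4).
$$
Take the $x_i$ iid from $P_0$, and subtract from each of the four values of $\chi_k$ the same independent copy $\chi_k'$ of $\chi_k(z,z')$. Use $1\wedge(\sum_{i=1}^4c_i)^2\le4\sum_i(1\wedge c_i^2)$ on the left and (A.2) twice on the right. For every $s>0$ this gives
$$
E\big[1\wedge(\chi_k(z,z')-\chi_k')_h^2/s^2\big]\ge\tfrac1{144}E\big[1\wedge(a_k(h)zz'/s)^2\big].\tag{A.8}
$$

Apply (A.1) with $s=\delta$ to the first sum in (A.7), using (A.8) and
$$
1\wedge(a_k(h)zz'/\delta)^2\ge\frac{a_k(h)^2(z^2\wedge v^2)(z'^2\wedge v^2)}{\delta^2+\bar a_h^2v^4}.
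$$
This proves (iii) for $\nu^\circ$ with $E[z^2\wedge v^2]$ in place of $\sigma_v^2$. Now $E[z^2\wedge v^2]\ge\sigma_v^2-\pi v^2$. This is at least $\sigma_v^2/2$ unless $\sigma_v^2<2\pi v^2$, and in that case (iii) is trivial because $\pi\sqrt T\le1$.

Let $\Omega\in\mathcal F$ be the event on which:

- $|\mathcal S|\le2K^4$;
- at least $K^4/6$ elements of $\mathcal S$ satisfy $|\varepsilon_t-z_t|\ge u$;
- no two elements of $\mathcal S$ in the same half are within circular distance $2M$.

By (A.2), Chebyshev's inequality and a union bound, $P(\Omega^c)\le CK^{-4}+CTM\pi^2\le CK^{-2}$. On $\Omega$,
$$
\sup_x\nu_h^\circ([x,x+\delta])\le C\delta/\sqrt K\quad\text{for all }\delta\ge1.\tag{A.9}
$$
To see this, apply (A.1) with $s=1$ and use (A.3). If $T\,EV_h(z')=K$, the edge terms in (A.7) contribute at least $K/144$ to the sum in (A.1), by (A.8). If $V_h(u)=\theta$, the terms $(\varepsilon_t-z_t)a_k(h)z''_{tk}$ contribute at least $(K^4/6)(\theta/3)=K/18$, by (A.2).

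**Step 6: Restoring the large innovations.** Call $\mathcal G$ *good* if the closed neighbourhoods of the vertices in $\mathcal S$ are disjoint. On $\Omega$, the graph $\mathcal G_0$ is good. For unions, each pair of elements of $\mathcal S$ excludes at most $CM$ values of $L$, of $L'$, or of $L-L'$. Hence on $\Omega$ all but a fraction $CK^8M/T=CK^{-2}$ of the pairs $(L,L')$ give an edge-disjoint, good union.

Let $X_{\mathcal G}$ stand for $X_0$ or $(X_L,X_{L'})$, and $\nu_{\mathcal G}$ for $\nu^\circ$ or $\nu^\circ\otimes\nu^\circ$, respectively. For good $\mathcal G$,
$$
X_{\mathcal G}=X+Y,\qquad Y=\sum_{t\in\mathcal S}(\varepsilon_t-z_t)W_t,
$$
where $W_t$ is the weighted sum of the $z$-values at the neighbours of $t$. These neighbours are all distinct and lie outside $\mathcal S$. Given $\mathcal F$, the vector $Y$ is therefore distributed as the second sum in (A.7), or as two independent copies of it.

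Let $X^{near}$ be the part of $X$ from the at most $CK^4$ cells that meet a closed neighbourhood of a vertex in $\mathcal S$. By (A.4),
$$
E\big[1\wedge\|X^{near}\|\ \big|\ \mathcal S\big]\le CHK^4\kappa+C(HK^4\kappa)^{1/2}\le CHK^{-5/2}.
$$
Given $\mathcal S$, the vector $X-X^{near}$ is independent of $(\mathcal F,Y)$. So in $E[f(X+Y)\mid\mathcal F]$ we may delete $X^{near}$, pass to an independent copy of $X-X^{near}$, and restore the near part of that copy. The total error is bounded, uniformly in $f$, by a variable with mean at most $CHK^{-5/2}$. We then apply (A.6) to translates of $f$.

The indicator of a rectangle lies between two products of smooth cutoffs that differ only within $K^{3/8}$ of its bounding hyperplanes. These can be chosen with $\Lambda=CHK^{-3/8}$. We may assume $\Lambda\le1$, since otherwise (i) and (ii) are trivial. By (A.9), the smoothing costs at most $CHK^{-1/8}$ on $\Omega$. Consequently,
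$$
E\Big[1\{\Omega,\ \mathcal G\text{ good}\}\sup_{\mathcal R}\big|P(X_{\mathcal G}\in\mathcal R\mid\mathcal F)-\nu_{\mathcal G}(\mathcal R)\big|\Big]\le CH^4K^{-1/8}=C\omega_0 .
$$
For $\mathcal G_0$ this gives (i) with $\nu^\circ$. For (ii), expand the square as an average over $(L,L')$ and use the rectangles $\mathcal R\times\mathcal R$, $\mathcal R\times\mathbb R^H$ and $\mathbb R^H\times\mathcal R$. This is the two-replicate argument of Hoeffding (1952).

Finally, let $\nu$ be the convolution of $\nu^\circ$ with the uniform distribution on $[0,1]^H$. Its marginals are continuous, and (iii) is preserved. By (A.9), rectangle probabilities change by at most $CH/\sqrt K$ on $\Omega$. ∎

### A.2 From Lemma 1 to Coverage

From here on, in probability statements $L$ is uniform on $\{1,\dots,n\}$ and independent of the data.

**Lemma A.1.** *Let the conditions of Lemma 1 hold for the weights (3). Suppose that for some $\delta,v,\omega_1>0$ and all $h$,*
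$$
P(|R_L(h)|>\delta)\le\omega_1,\qquad\frac{\delta/\bar a_h+v^2}{\sqrt T\sigma_v^2}\le\omega_1 .
$$
*Put $s=(\sqrt{\omega_0}+H\omega_1)^{1/3}$. Then $|P(\mathcal A)-(1-\alpha)|$ and $|P(\mathcal A_{h,\zeta})-(1-2\zeta)|$ are at most $CHs$.*

*Proof.* We may assume $s<1$. Let $X_L'=X_L-R_L$, so that $G_L(h,\rho(h))=X_0(h)-X_L'(h)$. Let $\widehat\nu$ be the empirical distribution of $X_1',\dots,X_n'$.

Given an $\mathcal F$-measurable rectangle $\mathcal R$, apply Lemma 1(ii) to $\mathcal R$ enlarged and shrunk by $\delta$ on every side. With Lemma 1(iii) this gives
$$
E|\widehat\nu(\mathcal R)-\nu(\mathcal R)|\le Cs^3.\tag{A.10}
$$

Let $F_h$ be the distribution function of $\nu_h$, and put
$$
d(x)=\min_h\{F_h(x_h)\wedge(1-F_h(x_h))\},\qquad\Psi(t)=\nu(d<t).
$$
Each $F_h(x_h)$ is uniform under $\nu$. So $\Psi$ is $2H$-Lipschitz and $\Psi(\alpha/(2H))\le\alpha$.

The $H+1$ nested families $\{x_h\le t\}$ and $\{d\ge t\}$ consist of rectangles, whose $\nu$-measures are continuous in $t$. From each family choose at most $C/s$ members with measures spaced by $s$. By (A.10), Markov's inequality and monotonicity, outside an event of probability $CHs$ we have $|\widehat\nu-\nu|\le2s$ on all members of all the families. We work outside that event. By continuity, the same bound holds on the sets $\{x_h<t\}$ and $\{d>t\}$. Thus
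$$
\big|\min_hp_h(\rho(h))-d(X_0)\big|\le2s,\qquad\max_L\big|d_L(\{\boldsymbol\rho\})-d(X_L')\big|\le2s .
$$

The value of $\Psi$ at the $\lceil\alpha n\rceil$-th smallest $d(X_L')$ is within $2s$ of $\alpha$. The two properties of $\Psi$ then give $|\Psi(\zeta(\{\boldsymbol\rho\}))-\alpha|\le CHs$. Hence
$$
\{\Psi(d(X_0))\ge\alpha+CHs\}\subset\mathcal A\subset\{\Psi(d(X_0))\ge\alpha-CHs\}.
$$
For $t\in[0,1]$, the set $\{x:\Psi(d(x))\ge t\}$ is an $\mathcal F$-measurable rectangle of $\nu$-measure $1-t$. Lemma 1(i) gives the first claim.

Similarly, $\mathcal A_{h,\zeta}$ lies between the events $\{F_h(X_0(h))\wedge(1-F_h(X_0(h)))\ge\zeta\pm2s\}$, which gives the second. ∎

### A.3 Proof of Proposition 1

**Part (ii).** Here $\gamma_m=\rho_m=\rho$, $\bar a_h^2=b_{hh}$ and $M/T\le2H\omega$. We may assume that $\omega$ is small and $M\le c_0T$, since otherwise the bound is trivial. Shifting the innovations does not change $D_{L,t}$, so take their median to be zero. Put
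$$
q=\frac{\omega^{1/4}}{m+1},\qquad\text{choose }v\text{ with }P(|\varepsilon_1|>v)=q,\qquad\delta=(m+1)\sigma_v^2\omega^{-1/4}.
$$
Then $\sigma_v^2\ge qv^2$.

We have $D_{L,t}=\widetilde D_t$ unless $[t]\le m$ or $[t+L]\le m$. Let $I$ be the union of these two arcs and their translates by $\pm h$. Then
$$
\max\big\{|R_L(h)|,\ |\Gamma_L(0)-\widetilde\Gamma_L(0)|\big\}\le2\sum_{t\in I}(D_{L,t}^2+\widetilde D_t^2).
$$
The sum has at most $6m$ indices and involves at most $Cm$ innovations. Clipping these at $\pm v$ changes nothing, except with probability $Cmq$. After clipping, each $D_{L,t}$ and $\widetilde D_t$ is a difference of two variables with equal means and variances at most $\sigma_v^2$. Its second moment is thus at most $4\sigma_v^2$. By Markov's inequality,
$$
P\big(\max\{|R_L(h)|,\ |\Gamma_L(0)-\widetilde\Gamma_L(0)|\}>\delta\big)\le C\omega^{1/4}.\tag{A.11}
$$
Moreover,
$$
\frac{\delta/\bar a_h+v^2}{\sqrt T\sigma_v^2}\le\frac{(m+1)\omega^{-1/4}}{\sqrt{Tb}}+\frac1{q\sqrt T}\le2\omega^{1/4}.
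$$
Lemma A.1 with $\omega_1=C\omega^{1/4}$ bounds both errors by
$$
CH^{5/3}(M/T)^{1/480}+CH^{4/3}\omega^{1/12}\le CH^2\omega^{1/480}.
$$

**Part (i).** As a function of the data, $\min_hp_h(\rho(h))$ is upper semicontinuous, because it counts weak inequalities. The threshold $\zeta(\{\boldsymbol\rho\})$ is lower semicontinuous, because the depths count strict inequalities. Hence $\mathcal A$ is a closed subset of $\mathbb R^T$.

Add independent $\mathcal N(0,s^2)$ noise to the innovations. This leaves $\boldsymbol\rho$ and $\omega$ unchanged, and part (ii) applies. Letting $s\to0$, the portmanteau theorem gives the lower bound on $P(\mathcal A)$. The other inequality is (2).

**Part (iii).** Let $u_j$ be the Chebyshev polynomial of the second kind of degree $j-1$, evaluated at $\rho(h)$. Thus $u_0=0$, $u_1=1$, $u_{j+1}+u_{j-1}=2\rho(h)u_j$ and $|u_j|\le j$. Since $\rho(jh)=0$ for $j>m$, collecting the coefficient of each $\rho(jh)$ gives
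$$
\sum_{j=1}^{m+1}u_j\{\rho(jh+h)+\rho(jh-h)-2\rho(h)\rho(jh)\}=\rho(0)=1 .
$$
The Cauchy–Schwarz inequality yields $1\le(m+1)^3b_{hh}$. ∎

### A.4 Proof of Proposition 2

We have $\rho(1)=\rho(2)=0$, so the first term of $b_{11}$ equals one. Let $\varepsilon_t$ be standard normal with probability $\pi=(m\sqrt T)^{-1/2}$ and zero otherwise. Then $m\pi\to\infty$ and $T\pi^2\to0$.

The quadratic form $G_L(1,0)=\Gamma_L(1)$ contains at most $CT$ products of distinct innovations. All of them vanish with probability $1-O(T\pi^2)$.

A square $\varepsilon_i^2$ can arise from a product across the two halves only if $L\pm1$ is congruent modulo $n$ to a difference of two elements of $\{0,1,m-1,m\}$. So, apart from at most $32$ shifts, the diagonal part is a sum $\sum_ic_i\varepsilon_i^2$ that does not depend on $L$.

For $2-m\le i\le-2$ we have $c_i=-1/4$. With probability tending to one, some such $\varepsilon_i$ is nonzero, and then the sum is nonzero almost surely. A fraction $1-o_p(1)$ of the $G_L(1,0)$ therefore share one nonzero value. Hence $p_1(0)\to0$ in probability. ∎

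### A.5 Proof of Proposition 3

Constants may now depend on the process and on $H$. We take $\mu=0$.

**Lemma A.2.** *Under Assumptions 1 and 2 there is a sequence $m\to\infty$, $m=o(n)$, for which $R_L(h)$ and $\Gamma_L(0)-\widetilde\Gamma_L(0)$ are $o_p(\sqrt n)$ in case (a) and $O_p(1)$ in case (b).*

*Proof.* Let $\Delta_t=D_{L,t}-\widetilde D_t$. It suffices to bound
$$
\sum_t\Delta_t^2,\qquad\sum_t\widetilde D_{t+g}\Delta_t\quad(|g|\le H),\qquad(\rho_m(h)-\rho(h))\widetilde\Gamma_L(0).\tag{A.12}
$$
For $1\le t\le n$, the first half contributes to $\Delta_t$ a tail term and an end term:
$$
\sum_{|j|>m}\psi_j\varepsilon_{t-j}+\sum_{|j|\le m,\ t-j\notin[1,n]}\psi_j(\varepsilon_{t-j}-\varepsilon_{[t-j]}).\tag{A.13}
$$
The second half contributes the negative of this expression, with $t$ replaced by $[t+L]$ and all innovation indices raised by $n$. A given $j$ occurs in the end term for $|j|$ values of $t$. Also $|\rho_m(h)-\rho(h)|\le C\sum_{|j|>m-H}\psi_j^2$.

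**Under Assumption 2(a).** Let $\ell_j=|j|+H$ for $|j|\le m-H$, and $\ell_j=n$ otherwise. Since $\sum_{|j|>J}|\psi_j|^\tau=o(J^{\tau/4-1})$, we can let $m/n\to0$ so slowly that
$$
\sum_j\ell_j|\psi_j|^\tau=o(n^{\tau/4}).\tag{A.14}
$$
The sequence $|j|^{1/4}\psi_j$ is $\tau$-summable, because $\tau/4\le1-\tau/4$, and hence square summable. The Cauchy–Schwarz inequality gives
$$
\sum_{|j|\le J}|\psi_j|\le CJ^{1/4},\qquad\sum_{|j|\le J}|\psi_j|^{\tau/2}\le CJ^{\tau/8}.\tag{A.15}
$$

We use the moment bounds
$$
E\Big|\sum_ic_i\varepsilon_i\Big|^\tau\le C\sum_i|c_i|^\tau,\qquad E\Big|\sum_{i\ne i'}c_{ii'}\varepsilon_i\varepsilon_{i'}\Big|^\tau\le C\sum_{i\ne i'}|c_{ii'}|^\tau .
$$
For $\tau\le1$ they follow from subadditivity. For $\tau>1$ they follow from one and two applications of the inequality $E|\sum_iY_i|^\tau\le2\sum_iE|Y_i|^\tau$ for martingale differences (von Bahr and Esseen, 1965).

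Write $\widetilde D_t=\sum_iu_{ti}\varepsilon_i$ and $\Delta_t=\sum_iv_{ti}\varepsilon_i$. By (A.13) and (A.14), $\sum_{t,i}|v_{ti}|^\tau=o(n^{\tau/4})$. Hence $E(\sum_t\Delta_t^2)^{\tau/2}=o(n^{\tau/4})$, which settles the first quantity in (A.12).

In the same way $\widetilde\Gamma_L(0)=O_p(n^{2/\tau})$, while (A.14) gives $|\rho_m(h)-\rho(h)|=o(n^{1/2-2/\tau})$. This settles the third quantity.

The second quantity is $\sum_{i,i'}c_{ii'}\varepsilon_i\varepsilon_{i'}$ with $c_{ii'}=\sum_tu_{t+g,i}v_{ti'}$. For fixed $i'$, these coefficients form two circular convolutions of $(v_{ti'})_t$ with the truncated filter. Subadditivity for $\tau\le1$, or Young's inequality and (A.15) for $\tau>1$, gives
$$
\sum_{i,i'}|c_{ii'}|^\tau\le Cn^{\tau/4}\sum_{t,i}|v_{ti}|^\tau=o(n^{\tau/2}).
$$
So the off-diagonal part is $o_p(\sqrt n)$.

The moment of order $\tau/2$ of the diagonal part is at most $C$ times the average over $L$ of $\sum_{t,i}|u_{t+g,i}v_{ti}|^{\tau/2}$. We show that this is $o(n^{\tau/4})$. Only indices $1\le i\le T$ contribute. Consider a term of (A.13), or of its second-half version, with coefficient $\pm\psi_j$ and innovation $\varepsilon_i$.

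- Suppose $\varepsilon_i$ lies in the same half as the observation. Then $u_{t+g,i}$ is zero or $\pm\psi_{j'}$, where $|j'|\le m$ and $j'\equiv j+g\pmod n$. There are $|j|$ such values of $t$ for an end term and $n-|j|$ for a tail term. Both when $j'=j+g$ and when $j'=j+g\pm n$, this count is at most $\ell_j\wedge\ell_{j'}$. Each index has a bounded number of partners, so these terms sum to at most $C\sum_j\ell_j|\psi_j|^\tau=o(n^{\tau/4})$.

- Suppose $\varepsilon_i$ lies in the other half. Then $|j|\le2n$, and each $j$ occurs at most $n$ times. As $L$ varies, each occurrence meets every $\psi_{j'}$, $|j'|\le m$, exactly once. By (A.15), the average over $L$ is at most
$$
C\sum_{|j|\le2n}|\psi_j|^{\tau/2}\sum_{|j'|\le m}|\psi_{j'}|^{\tau/2}\le C(nm)^{\tau/8}=o(n^{\tau/4}).
$$

**Under Assumption 2(b).** Let $V=\sup_i|\varepsilon_i|\lambda^{\operatorname{dist}(i,[1,T])/2}$. The logarithmic moment gives $\log^+V=o_p(n)$. Choose $m=o(n)$ with $\log n+\log^+V=o_p(m)$.

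All $|\widetilde D_t|$ and $|\Delta_t|$ are at most $CV$, and the tail terms are at most $CV\lambda^{m/2}$. Their contribution to (A.12), and the third quantity there, are thus at most $CnV^2\lambda^{m/2}=o_p(1)$.

Let $|t|_n$ be the circular distance from $t$ to $0$. The end terms in $\Delta_t$ are bounded by $CY(\lambda^{|t|_n}+\lambda^{|t+L|_n})$, where
$$
Y=\sum_{i\in\mathbb Z}\lambda^{|i|}(|\varepsilon_i|+|\varepsilon_{n+i}|+|\varepsilon_{2n+i}|).
$$
Their contribution to (A.12) is at most
$$
CY^2+CY\sum_{i=1}^n(\lambda^{|i|_n/2}+\lambda^{|i+L|_n/2})|\eta_i|.
$$
This is $O_p(1)$, because a geometrically weighted series of iid variables with a logarithmic moment converges absolutely almost surely. ∎

In both cases $\sum_j|j|^{1/2}\psi_j^2<\infty$. The Sobolev inequality on the circle,
$$
\Big\|\sum_jc_je^{ijx}\Big\|_{L^4}^2\le C\sum_j(1+|j|)^{1/2}|c_j|^2,
$$
shows that the truncated transfer functions converge in $L^4$. Hence $\gamma_m\to\rho$ in $\ell^2$. So the weights $(a_k)$ converge in $\ell^2$, $\sum_ka_ka_k'\to\mathbf B$, and $\bar a_h^2\to b_{hh}>0$.

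Take $v=1$, so that $\sigma_v>0$ is fixed. By Lemma A.2 there is $\delta=o(\sqrt T)$ with $P(|R_L(h)|>\delta)\to0$ for all $h$. The conditions of Lemma 1 hold for large $T$. Lemma A.1 applies with $\omega_0,\omega_1\to0$, and (2) finishes the proof. ∎

### A.6 Proof of Proposition 4

We use two facts. First, if the $h$-th side of $CB(\zeta)$ is not contained in $[\rho(h)\pm x]$, then at least $\zeta n$ shifts have $\Gamma_L(0)=0$ or $|\rho_L^*(h)-\rho(h)|>x$. By Markov's inequality it suffices, for (i) and (iii), to bound $\rho_L^*(h)-\rho(h)$ for a random $L$.

Second, the $\eta_t$ are iid and symmetric. Set $S_k/S_0=0$ when $S_0=0$. For $1\le k<n/2$, these ratios are centred and uncorrelated. By exchangeability,
$$
E(S_k/S_0)^2=nE[\eta_1^2\eta_2^2/S_0^2]\le1/(n-1).\tag{A.16}
$$

**Part (i).** We may assume that $x\ge1$ and $\omega$ is small. Use $q,v,\delta$ from Section A.3. The median is zero, so $E[\eta_1^2\wedge v^2]\ge\sigma_v^2/2$. By Chebyshev's inequality, $S_0\ge n\sigma_v^2/4$ except with probability $C/(nq)\le C\omega^{1/4}$. On that event,
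$$
\delta/S_0\le C\omega^{1/4}\sqrt{b/T}.
$$

By (A.16), $\widetilde\Gamma_L(0)/S_0-1=2\sum_{k=1}^m\rho(k)S_k/S_0$ has second moment at most $Cm/T$. Together with (A.11), (4) and (6), we obtain, except with probability $C\omega^{1/4}$, that $\Gamma_L(0)\ge S_0/2$ and
$$
|\rho_L^*(h)-\rho(h)|\le2\Big|\sum_ka_k(h)S_k/S_0\Big|+C\omega^{1/4}\sqrt{b/T}.
$$
The sum has second moment at most $b_{hh}/(n-1)$, and Chebyshev's inequality gives the claim.

**Part (ii).** Rescale so that $E\varepsilon_1^2=1$. The products on distinct edges in (5) are now uncorrelated. Restrict to $k\le k_0$, replace the $a_k$ by their limits, and replace the innovations by bounded centred approximations. This changes $Q_0/\sqrt T$ and $Q_L/\sqrt T$ by an amount that can be made arbitrarily small in mean square for large $T$.

A sum of $O(T)$ uniformly bounded variables, with a dependency graph of bounded degree and variance of order $T$, is asymptotically normal (Janson, 1988). By the Cramér–Wold device,
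$$
Q_0/\sqrt T\xrightarrow{d}\mathcal N(0,\mathbf B),\qquad(Q_L,Q_{L'})/\sqrt T\xrightarrow{d}\mathcal N(0,\mathbf B)\otimes\mathcal N(0,\mathbf B)
$$
for independent uniform $L,L'$. By the two-replicate argument, the empirical distribution of $V_L=-Q_L/\sqrt T$ converges in probability to $\mathcal N(0,\mathbf B)$.

We have $S_0/T\to1$ in probability. By (A.16) and Lemma A.2, $\Gamma_L(0)/T\to1$ as well. Hence (6) gives
$$
\sqrt T(\boldsymbol\rho_L^*-\boldsymbol\rho)=Q_0/\sqrt T+V_L+o_p(1).
$$

The proof of Lemma A.2(a) applies unchanged if one half is omitted from $D_{L,t}$ and $\widetilde D_t$. Adding the two resulting expansions shows that
$$
\sum_{t=1}^{T-h}y_ty_{t+h}-\rho(h)\sum_{t=1}^Ty_t^2=Q_0(h)+o_p(\sqrt T).
$$
Demeaning changes the left side by $O_p(1+T\bar y^2)$, and $TE\bar y^2\le\sum_{|k|<T}|\rho(k)|=o(\sqrt T)$. The sample variance tends to one by ergodicity. Thus $\sqrt T(\widehat{\boldsymbol\rho}-\boldsymbol\rho)=Q_0/\sqrt T+o_p(1)$, and
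$$
\sqrt T(\boldsymbol\rho^*_L-\widehat{\boldsymbol\rho})=V_L+o_p(1).\tag{A.17}
$$

In particular, $CB^{bf}$ lies within $O_p(T^{-1/2})$ of $\boldsymbol\rho$. Uniformly over $r$ in its $h$-th side,
$$
G_L(h,r)/\sqrt T=\big\{Q_0(h)/\sqrt T-\sqrt T(r-\rho(h))\big\}+V_L(h)+o_p(1).
$$
The term in braces does not depend on $L$. With $\Phi$ the standard normal distribution function, it follows that
$$
d_L(CB^{bf})=1-\Phi\big(\max_h|V_L(h)|/\sqrt{b_{hh}}\big)+o_p(1).
$$
The limiting maximum has a continuous distribution function that is strictly increasing on $(0,\infty)$. So the $\alpha$-quantile of the depths converges to $1-\Phi(q_{1-\alpha}(\mathbf B))$. This limit is at least $\alpha/(2H)$ by Bonferroni's inequality, and is therefore also the limit of $\zeta(CB^{bf})$.

The endpoints now follow from (A.17), and the coverage from the limit of $Q_0/\sqrt T$.

**Part (iii).** For large $x$, $P(|\eta_1|>x)$ is of exact order $x^{-\beta}$. Hence $P(|\eta_1\eta_2|>x)\le Cx^{-\beta}\log x$ for $x\ge2$.

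Let $x_n=(n\log n)^{1/\beta}$ and $w\ge1$. Discard the products in $S_k$ that exceed $wx_n$ in absolute value. The remaining terms are centred and uncorrelated, by symmetry. A union bound and Chebyshev's inequality give
$$
P(|S_k|>wx_n)\le Cw^{-\beta}\log(2w),\qquad1\le k<n/2 .
$$
Thus $E|S_k/x_n|^{\beta/2}\le C$. The $a_k$ decay geometrically, uniformly in $m$, so $\sum_ka_k(h)S_k=O_p(x_n)$. By Lemma A.2, $G_L(h,\rho(h))=O_p(x_n)$.

Finally, $S_0\ge\max_t\eta_t^2$ gives $n^{2/\beta}/S_0=O_p(1)$. By (A.16) and Lemma A.2, $\Gamma_L(0)/S_0\to1$ in probability. Therefore
$$
\rho_L^*(h)-\rho(h)=O_p(x_nn^{-2/\beta})=O_p\big((\log T/T)^{1/\beta}\big).
$$
Since $CB^{shift}\subset CB(\alpha/(2H))$, the claim follows. ∎
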